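# How many velocities does a piecewise deterministic sampler need on a thin ridge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a Gaussian ridge of width $\epsilon$, the Bouncy Particle Sampler uses of order $\epsilon^{-1}$ events per effective sample and the Zig-Zag sampler of order $\epsilon^{-2}$. The former has a continuum of velocities and the latter finitely many. We ask how many velocities are needed to reach the order $\epsilon^{-1}$ when the jump rule can be chosen freely. For a randomly oriented ridge in the plane, the optimal cost with $N=O(\log(1/\epsilon))$ velocities is $\max\{\epsilon^{-1},2^{-N}\epsilon^{-2}\}$ up to logarithmic factors, and it is attained by a rule that sees only the gradient of the log-density. Logarithmically many velocities are necessary and sufficient in every dimension when the target has one narrow direction. With two or more narrow directions, such rules need polynomially many, and polynomially many suffice. Finally, we use Minkowski's existence theorem to show that every bounded, centred velocity law with a density admits a jump rule with cost $O(\sqrt\kappa)$ on all log-concave targets of condition number $\kappa$.

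## 1. Introduction

Piecewise deterministic Monte Carlo explores a distribution with a particle that travels along straight lines and changes velocity at random events. A sampler of this kind consists of a velocity law and a jump rule. The Zig-Zag sampler (Bierkens, Fearnhead and Roberts, 2019) has $2^d$ velocities and flips one sign at a time, and the Coordinate Sampler (Wu and Robert, 2020) has $2d$ velocities. The Bouncy Particle Sampler (BPS; Peters and de With, 2012; Bouchard-Côté, Vollmer and Doucet, 2018) has a rotation invariant law and reflects in the level sets of the target.

These choices matter for anisotropic targets. Bierkens, Kamatani and Roberts (2025) derived scaling limits for Gaussian targets with two scales, $1$ and $\epsilon$. They found that the BPS travels along the ridge ballistically at a cost of order $\epsilon^{-1}$ events, while the Zig-Zag sampler generically diffuses at a cost of order $\epsilon^{-2}$; see also the survey by Bierkens (2026). Upper bounds for more general targets come from hypocoercivity (Andrieu et al., 2021; Lu and Wang, 2022; Eberle et al., 2025). Lu and Luo (2026) proved that the Zig-Zag sampler with Gaussian velocities is slow on a diagonal ridge for every refreshment rate, so a large velocity set is not enough by itself. Chevallier (2026) gave a lower bound for a broad class of samplers, in terms of the dimension rather than the anisotropy.

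The lower bounds for ridges in these works concern one particular jump rule. They leave open whether a better rule could repair the Zig-Zag sampler, and more generally what a given number of velocities can achieve. To our knowledge this question has not been considered. Our contributions are as follows.

1. We prove a lower bound for every jump rule on every set of $N$ velocities. In particular, on a typical ridge no rule on the Zig-Zag velocities improves the order $\epsilon^{-2}$ by more than logarithmic factors.
2. The bound decays like $2^{-N}$, and we show that in the plane this is sharp. About $\log_2(1/\epsilon)$ velocities are necessary and sufficient to match the BPS. The same order holds in every dimension for ridges of codimension one.
3. In codimension two or more, a rule that sees only the gradient needs a power of $1/\epsilon$ velocities to match the BPS, and a power suffices.
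4. Rotation invariance is not needed. Every bounded, centred velocity law with a density has a jump rule with the same order of cost as the BPS.

Section 2 introduces the setting and explains the two-dimensional result. Section 3 states the general theorems and outlines the proofs. The lower bounds are proved in Section 4 and the upper bounds in Section 5. Section 6 is a discussion.

## 2. The main result in two dimensions

### 2.1. Samplers and their cost

The definitions apply in any fixed dimension $d\ge2$. Let $\pi\propto e^{-U}$ with $U$ smooth, and write $g=\nabla U(x)$. A *velocity law* is a centred probability measure $\nu$ on the closed unit ball that is not carried by a hyperplane. A *sampler* is a process $(X_s,V_s)$ with extended generator
$$
\mathcal L\psi(x,v)=v\cdot\nabla_x\psi(x,v)+\int\big(\psi(x,w)-\psi(x,v)\big)\,q_x(v,\mathrm dw).
$$
The kernel $q$ is measurable, its total rate $\lambda(x,v)$ is bounded for $x$ in bounded sets, and it satisfies the balance equation
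$$
\lambda(x,v)\,\nu(\mathrm dv)-\int\nu(\mathrm dw)\,q_x(w,\mathrm dv)=(v\cdot g)\,\nu(\mathrm dv).\tag{1}
$$
This is the usual condition for invariance of $\mu=\pi\otimes\nu$. Indeed, integrating (1) along lines shows that $\mu$ solves the forward equation in integral form. The law of the process started from $\mu$ is the minimal solution, and it has full mass because there is no explosion. Hence it equals $\mu$.

The process is always started from $\mu$. Define
$$
R=\mu(\lambda),\qquad
\tau=\sup_{T>0}\ \sup_{f}\frac{\operatorname{Var}\int_0^Tf(X_s)\,\mathrm ds}{T\operatorname{Var}_\pi f},\qquad
\mathcal C=R\,\tau,
$$
where $f$ ranges over non-constant elements of $L^2(\pi)$. A run of length $T$ has $RT$ events on average and is at least as accurate as $T/\tau$ independent draws. Thus the *cost* $\mathcal C$ counts events per effective sample. It is unchanged when all velocities and rates are multiplied by the same constant.

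The sampler *has $N$ velocities* if $\nu$ is uniform on $N$ points $v_1,\dots,v_N$, whose lengths may differ. A *gradient rule* is a family of kernels indexed by $g\in\mathbb R^d$ and satisfying (1), which is applied to a target by setting $g=\nabla U(x)$. No continuity in $g$ is assumed. The three samplers of Section 1 use gradient rules.

To model a ridge of unknown orientation, let $G$ be a $d\times l$ matrix of independent standard normal variables, with $1\le l<d$, and set
$$
\pi=\mathcal N(0,Q^{-1}),\qquad Q=I+\epsilon^{-2}GG^\top .\tag{2}
$$
This is the posterior of a standard normal vector after $l$ accurate linear observations. It has $d-l$ directions of width $1$ and $l$ directions of width of order $\epsilon$. We call $l$ the *codimension*. Velocity sets and gradient rules may depend on $\epsilon$, but not on $G$.

### 2.2. Subset sums

For a set $A$ of velocities let $m(A)=\sum_{v\in A}v$, and write $q_{jk}$ for the rate from $v_j$ to $v_k$. Summing (1) over $A$ gives
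$$
\sum_{v_j\in A,\ v_k\notin A}(q_{jk}+q_{kj})\ \ge\ |m(A)\cdot g|.\tag{3}
$$
This inequality suggests the answer. While the velocity stays in $A$, the particle drifts in the direction $m(A)$. By (3) it can stay there for long only if $m(A)$ is almost orthogonal to the gradient, that is, almost parallel to the ridge. For the planar Zig-Zag sampler the non-zero subset sums point in the eight directions $n\pi/4$. These are exactly the exceptional angles found by Bierkens, Kamatani and Roberts (2025).

With $N$ velocities there are at most $2^N$ subset sums, and a typical ridge misses all of them by an angle of about $2^{-N}$. The particle should therefore forget its direction after at most about $2^N$ events, having travelled a distance $2^N\epsilon$. Crossing the target then takes $(2^N\epsilon)^{-2}$ such runs, or $2^{-N}\epsilon^{-2}$ events. The following theorem confirms this heuristic.

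**Theorem 2.1.** *Let $d=2$ and $l=1$, and let $N_\epsilon\ge3$ satisfy $N_\epsilon/\log_2(1/\epsilon)\to\gamma\in[0,\infty)$. For any choice of at most $N_\epsilon$ velocities, with probability tending to one, every sampler for (2) with these velocities satisfies*
$$
\mathcal C\ge\epsilon^{-\max\{1,\,2-\gamma\}+o(1)}.
$$
*There are gradient rules with at most $N_\epsilon$ velocities for which equality holds with probability tending to one.*

*Proof.* Apply Theorems 3.1 and 3.2 below, the latter with $J=\min\{N_\epsilon-2,\lceil\log_2(1/\epsilon)\rceil\}$. ∎

## 3. General results and proof strategy

We write $L=\log(1/\epsilon)$ and take $\epsilon$ small in terms of $d$. Positive constants $c$ and $C$ depend only on $d$ unless indicated. In the first three theorems the target is (2) and probabilities refer to $G$.

### 3.1. Finitely many velocities

The first bound allows the jump rule to depend arbitrarily on the position and on the target.

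**Theorem 3.1.** *Let $1\le l<d$ and fix a set of $N$ velocities. With probability at least $1-C/L$, every sampler with these velocities satisfies*
$$
\mathcal C\ge c\,N^{-2}L^{-4}\max\{\epsilon^{-1},\,2^{-N}\epsilon^{-2}\}.
$$

**Theorem 3.2.** *Let $l=1$ and let $J$ be an integer with $1\le J\le2L$. There is a gradient rule with $(d-1)(J+2)$ velocities such that, with probability at least $1-C/L$,*
$$
\mathcal C\le L^C\big(\epsilon^{-1}+2^{-J}\epsilon^{-2}\big).
$$

For gradient rules, this logarithmic number of velocities is special to codimension one.

**Theorem 3.3.** *Let $2\le l<d$ and fix a gradient rule with $N$ velocities. With probability at least $1-C/L$,*
$$
\mathcal C\ge c\,N^{-4}L^{-2}\,\epsilon^{-1-1/(400d)}.
$$

### 3.2. A bounce for every velocity law

The next result applies to all smooth potentials with
$$
I\preceq\nabla^2U\preceq\kappa I.\tag{4}
$$
The target (2) satisfies (4) with $\kappa=1+\|G\|^2/\epsilon^2$. In Section 5.3 we associate a gradient rule, the *Minkowski sampler*, with every velocity law that has no atom at zero. It has the event rate $(v\cdot g)_+$ of the BPS and refreshment rate $1$.

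**Theorem 3.4.** *The following bounds hold for all $U$ satisfying (4).*

*(i) If $v/|v|$ has a density on the sphere under $\nu$, then the Minkowski sampler has $\mathcal C\le C_\nu\sqrt\kappa$, where $C_\nu$ depends only on $\nu$.*

*(ii) For every sufficiently large $N$ there is a set of at most $N$ velocities, independent of $U$, whose Minkowski sampler has $\mathcal C\le C\big(\sqrt\kappa+N^{-2/(d-1)}\kappa\big)$.*

Table 1 collects the consequences.

| Ridge | Necessary | Sufficient |
|---|---|---|
| $d=2$ | $(1-o(1))\log_2(1/\epsilon)$ | $\log_2(1/\epsilon)+3$ |
| $l=1$ | $(1-o(1))\log_2(1/\epsilon)$ | $(d-1)(\log_2(1/\epsilon)+3)$ |
| $l\ge2$ | $\epsilon^{-1/(1600d)+o(1)}$ | $\epsilon^{-(d-1)/2}$ |

*Table 1. Number of velocities with which a gradient rule attains cost $\epsilon^{-1+o(1)}$ with probability tending to one.*

### 3.3. Proof strategy

We control time averages through the resolvent, following Kipnis and Varadhan (1986). For Theorem 3.1 we apply (3), separately at each position, to the level sets of the resolvent of the velocity along the ridge. This resembles the conductance bound for lifted chains of Chen, Lovász and Pak (1999). The factor $2^N$ is a first moment count of the kind used in number partitioning (Karmarkar et al., 1986).

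For Theorem 3.3 we show that a gradient rule acts as if it had been averaged over a small cube of gradients. This is a velocity averaging estimate in the spirit of Golse et al. (1988). It holds because the gradient and its derivative along a flight have a joint density when $l\ge2$. A subset sum that is almost orthogonal to most of a cube must be almost zero, so no drift remains.

For the upper bounds we use a corrector linear in the gradient of the solution of the Langevin Poisson equation, as in Dolbeault, Mouhot and Schmeiser (2015) and Lu and Wang (2022). In place of the velocity itself, the corrector contains a function of the velocity that the events almost conserve along the ridge.

## 4. Proofs of the lower bounds

### 4.1. Resolvent estimates

We may assume $R<\infty$. Norms without subscript are $L^2$ norms, except for the operator norm $\|G\|$. Put
$$
\Gamma_x(\psi)=\iint\big(\psi(x,w)-\psi(x,v)\big)^2q_x(v,\mathrm dw)\,\nu(\mathrm dv),\qquad
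\mathcal E(\psi)=\tfrac12\int\Gamma_x(\psi)\,\pi(\mathrm dx).
$$
Call $\psi$ *regular* if it is bounded, absolutely continuous along the lines $s\mapsto(x+sv,v)$, and $\mathcal L\psi$ is bounded. Then $\psi(X_s,V_s)-\psi(X_0,V_0)-\int_0^s\mathcal L\psi$ is a compensated sum of jumps, hence a martingale with variance $2s\mathcal E(\psi)$. Here and below time integrals are taken along the process. Therefore
$$
\Big\|\int_0^s\mathcal L\psi\Big\|\le2\|\psi\|+\sqrt{2s\mathcal E(\psi)}.\tag{5}
$$
The same decomposition for $\psi^2$, together with stationarity, gives $\mathcal E(\psi)=-\mu(\psi\mathcal L\psi)$.

**Lemma 4.1.** *Let $a(x,v)$ be bounded and $T>0$. There is a regular $\psi$ with $\psi-T\mathcal L\psi=a$ and $|\psi|\le\sup|a|$. With $\beta=\mu(a\psi)$,*
$$
\beta=\|\psi\|^2+T\mathcal E(\psi),\qquad \Big\|\int_0^sa\Big\|^2\le11\,T^2\beta\quad(0\le s\le T).\tag{6}
$$

*Proof.* Let $P_s$ be the semigroup and $\psi=T^{-1}\int_0^\infty e^{-s/T}P_sa\,\mathrm ds$. Conditioning on the first event shows that $\psi$ is absolutely continuous along lines and solves the equation. Multiplying the equation by $\psi$ and integrating gives the identity. By (5), $\|\int_0^sa\|\le T\big(3\|\psi\|+\sqrt{2T\mathcal E(\psi)}\big)$, and the Cauchy–Schwarz inequality finishes the proof. ∎

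For the rest of Section 4 the target is (2) and there are $N$ velocities, normalised so that $\max_j|v_j|=1$. Choose a unit vector $t$ with $G^\top t=0$. Let $\psi$ and $\beta=\beta_T$ correspond to $a=t\cdot v$, and write $\psi_j=\psi(\cdot,v_j)$.

**Lemma 4.2.** *If $11T^2\beta_T\le1$, then $\tau\ge T/2$. In particular $\tau\ge1/7$. Moreover, with probability at least $1-C/L$, every sampler with the given velocities has $R\ge(N\epsilon L)^{-1}$.*

*Proof.* The function $f(x)=t\cdot x$ is standard normal under $\pi$, and $f(X_s)-f(X_0)=\int_0^sa$. By (6), $\mathbb E[f(X_0)f(X_s)]\ge1/2$ for $s\le T$. Hence $\operatorname{Var}\int_0^Tf\ge T^2/2$. Since $\beta_T\le1$, the choice $T=11^{-1/2}$ is always allowed.

Let $v_j$ have length one. By (1), $\lambda(x,v_j)\ge(v_j\cdot g)_+$. Since $g\sim\mathcal N(0,Q)$ under $\pi$, we get $R\ge c|G^\top v_j|/(N\epsilon)$. Finally, $G^\top v_j$ is a standard normal vector. ∎

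### 4.2. Arbitrary jump rules

*Proof of Theorem 3.1.* Define
$$
H(x)=\sum_{A:\ m(A)\ne0}\Big(\frac{|m(A)\cdot g|}{|m(A)|}+\epsilon\Big)^{-1},
$$
which does not depend on the jump rule. Fix $x$ and relabel the velocities so that $\psi_1\ge\dots\ge\psi_N$ at $x$. Put $\delta_i=\psi_i-\psi_{i+1}$ and $m_i=v_1+\dots+v_i$. Since $m_N=0$, we have $\sum_jv_j\psi_j=\sum_{i<N}\delta_im_i$. For $j<k$ we have $(\psi_j-\psi_k)^2\ge\sum_{j\le i<k}\delta_i^2$. Together with (3) this gives
$$
\sum_i\delta_i^2\,|m_i\cdot g|\le N\Gamma_x(\psi),\qquad\sum_i\delta_i^2\le(\psi_1-\psi_N)^2\le2N\nu(\psi^2).
$$
Using $|m_i|\le N$ and summing over the indices with $m_i\ne0$,
$$
\nu(a\psi)^2\le\frac1{N^2}\sum_i\delta_i^2\big(|m_i\cdot g|+\epsilon|m_i|\big)\sum_i\frac{|m_i|^2}{|m_i\cdot g|+\epsilon|m_i|}
\le\big(\Gamma_x(\psi)+2\epsilon N\nu(\psi^2)\big)H(x).
$$
Take square roots, integrate over $x$ and apply the Cauchy–Schwarz inequality. For $T\le1/\epsilon$, the identity in (6) gives $\beta^2\le2NT^{-1}\beta\,\pi(H)$, that is,
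$$
\beta_T\le2N\pi(H)/T.\tag{7}
$$

For a fixed unit vector $e$, the variable $e\cdot g$ is centred normal under $\pi$ with variance at least $\sigma^2=1+\zeta^2/\epsilon^2$, where $\zeta=(G^\top e)_1$ is standard normal. Each term of $H$ therefore has $\pi$-mean at most $C\sigma^{-1}\log(2+\sigma/\epsilon)$, whose expectation over $\zeta$ is at most $C\epsilon L^2$. By Markov's inequality, $\pi(H)\le2^N\epsilon L^3$ with probability at least $1-C/L$. On this event (7) allows $T=(22N2^N\epsilon L^3)^{-1}$ in Lemma 4.2. The bounds $\tau\ge\max\{1/7,T/2\}$ and $R\ge(N\epsilon L)^{-1}$ prove the theorem. ∎

### 4.3. Gradient rules in higher codimension

Let $l\ge2$ and fix a gradient rule. We use the rescaled gradient $z=\epsilon g$, whose law under $\pi$ is $\mathcal N(0,W)$ with $W=GG^\top+\epsilon^2I$. Set
$$
\delta=\epsilon^{1/4},\qquad h=\epsilon^{1/5},\qquad S=\epsilon^{1/10},
$$
and partition $\mathbb R^d$ into a grid of cubes of side $h$. For a function $r$ and a unit vector $e$ let
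$$
\bar r^{\,e}(z)=\frac1S\int_0^Sr(z+sWe)\,\mathrm ds .
$$

**Lemma 4.3.** *Suppose that $r$ and $e$ do not depend on $G$, that $|r|\le1$, and that $r$ has mean zero on each cube. Then $\mathbb E_G\,\pi(|\bar r^{\,e}(z)|)\le C\epsilon^{1/(200d)}$.*

*Proof.* We may take $r$ real-valued. Represent $z$ as $Z=G\xi+\epsilon\xi'$, with $\xi,\xi'$ independent standard normal vectors. Let $\alpha=|G^\top e|$. Let $\xi_1$ be the component of $\xi$ along $G^\top e$, and let $\varrho$ be the length of its orthogonal component. Then
$$
GG^\top e=\alpha^2e+\alpha b_1,\qquad G\xi=\alpha\xi_1e+\xi_1b_1+\varrho\,b_2 .
$$
Here $b_1,b_2$ are standard normal in $e^\perp$, $\xi_1$ is standard normal, $\alpha^2$ and $\varrho^2$ are chi-squared with $l$ and $l-1$ degrees of freedom, and all five are independent.

Given $\varrho$, reveal $\alpha^2$, $\alpha b_1$, $\alpha\xi_1$ and $\xi_1b_1+\varrho b_2$ in turn. Their conditional densities are at most $1$, $\alpha^{1-d}$, $\alpha^{-1}$ and $\varrho^{1-d}$. So for $\theta\in(0,1)$, the law of $(Z,We)$ restricted to $\{\alpha,\varrho\ge\theta\}$ has density at most $\theta^{-2d}$. Because $l\ge2$, this event and the bounds $|Z|,|We|\le1/\theta$ hold outside a set of probability $C\theta$.

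Let $r_0$ be the restriction of $r$ to the cubes meeting the ball of radius $2/\theta$, so that $\int|r_0|\le C\theta^{-d}$. Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. Since $1_{\{|y|\le1/\theta\}}\le C\theta^{-d}\varphi_{1/\theta}(y)$,
$$
\begin{aligned}
\mathbb E\,\bar r^{\,e}(Z)^2&\le C\theta+C\theta^{-3d}\iint\Big(\frac1S\int_0^Sr_0(z+sy)\,\mathrm ds\Big)^2\varphi_{1/\theta}(y)\,\mathrm dz\,\mathrm dy\\
&=C\theta+\frac{C\theta^{-3d}}{S^2}\int_0^S\!\!\int_0^S\!\int r_0\,\big(r_0*\varphi_{|s-s'|/\theta}\big)\,\mathrm dz\,\mathrm ds\,\mathrm ds'.
\end{aligned}
$$
As $r_0$ has mean zero on cubes, the $L^1$ Poincaré inequality on each cube gives
$$
|r_0*\varphi_\sigma|\le\min\{1,\,Ch\|\nabla\varphi_\sigma\|_{L^1}\}\le C\sqrt{h/\sigma}.
$$
Thus $\mathbb E\,\bar r^{\,e}(Z)^2\le C\theta+C\theta^{-4d}\sqrt{h/S}$. Since $h=S^2$, the choice $\theta=S^{1/(10d)}$ proves the claim. ∎

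Call two indices *adjacent at $z$* if $\epsilon(q_{jk}+q_{kj})\ge\delta$ when the gradient is $z/\epsilon$. Write $j\sim_zk$ if they are joined by a path of adjacent indices. Let $\omega_{jk}(z)$ be the fraction of the cube containing $z$ on which $j\sim k$. Let $F=\{j:|v_j|\ge\delta\}$. None of these objects depends on $G$.

**Lemma 4.4.** *There are functions $\Phi_{jk}:\mathbb R^d\to\mathbb R^d$, $j,k\in F$, constant on cubes and independent of $G$, with $|\Phi_{jk}|\le N^3$, such that for all $z$ and all numbers $\psi_j\in[-1,1]$,*
$$
\Big|\sum_jv_j\psi_j-\sum_{j,k\in F}\omega_{jk}(z)\,\Phi_{jk}(z)\,(\psi_j-\psi_k)\Big|\le CN^3(1+|z|)\,\frac\delta h .
$$

*Proof.* Fix the cube containing $z$, and join $j,k\in F$ when $\omega_{jk}\ge N^{-2}$. Let $A$ be a component of this graph. There are at most $N^2/4$ pairs in $A\times(F\setminus A)$. Hence for at least three quarters of the points $z'$ of the cube, none of these pairs is related by $\sim_{z'}$.

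For such $z'$, let $A'$ be the union of the $\sim_{z'}$-classes meeting $A$. Then $A'\cap F=A$, and (3) gives $|m(A')\cdot z'|\le N^2\delta$. It follows that
$$
|m(A)\cdot z'|\le N^2\delta+N\delta|z'|\le CN^2\delta(1+|z|).
$$
A slab $\{z':|m\cdot z'|\le b\}$ covers at most the fraction $2\sqrt d\,b/(h|m|)$ of a cube. Therefore $|m(A)|\le CN^2(1+|z|)\delta/h$.

Choose a spanning tree of $A$ with root $o$. For $j\ne o$ let $k(j)$ be the parent of $j$, and let $D_j$ consist of $j$ and its descendants. Then
$$
\sum_{j\in A}v_j\psi_j=m(A)\psi_o+\sum_{j\in A\setminus\{o\}}m(D_j)\,(\psi_j-\psi_{k(j)}).
$$
Put $\Phi_{j,k(j)}=m(D_j)/\omega_{j,k(j)}$, and let the other $\Phi_{jk}$ vanish. There are at most $N$ components, and the indices outside $F$ contribute at most $N\delta$. ∎

*Proof of Theorem 3.3.* If $R>\epsilon^{-3/2}$, the result follows from $\tau\ge1/7$. Suppose that $R\le\epsilon^{-3/2}$ and $T\ge1$. Then $|\psi|\le1$, $|\mathcal L\psi|\le2$ and $\mathcal E(\psi)\le1$. We shall bound $\beta_T=N^{-1}\pi\big(t\cdot\sum_jv_j\psi_j\big)$ using Lemma 4.4 and the decomposition
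$$
\omega_{jk}\Phi_{jk}=1_{\{j\sim_zk\}}\Phi_{jk}+N^3r_{jk}.
$$
The function $r_{jk}$ defined by this identity satisfies the assumptions of Lemma 4.3.

If $j\sim_zk$, the Cauchy–Schwarz inequality along a simple path gives $(\psi_j-\psi_k)^2\le N^2(\epsilon/\delta)\Gamma_x(\psi)$. Hence
$$
\pi\big(1_{\{j\sim_zk\}}|\psi_j-\psi_k|\big)\le2N\epsilon^{3/8}.\tag{8}
$$

Next, the jump part of $\mathcal L\psi$ has $L^1(\mu)$ norm at most $\sqrt{2R\,\mathcal E(\psi)}$, so $\mu(|v\cdot\nabla\psi|)\le4\epsilon^{-3/4}$. For $j\in F$ and $\hat v_j=v_j/|v_j|$ this gives $\pi(|\hat v_j\cdot\nabla\psi_j|)\le4N/\epsilon$. Also $\pi(|\hat v_j\cdot g|)\le(1+\|G\|)/\epsilon$. Writing $\pi$ also for the density,
$$
\int|\hat v_j\cdot\nabla(\psi_j\pi)|\,\mathrm dx\le(5N+\|G\|)/\epsilon .
$$
Translating $x$ by $s\epsilon\hat v_j$ translates $z$ by $sW\hat v_j$, and changes $\psi_j\pi$ by at most $s(5N+\|G\|)$ in $L^1(\mathrm dx)$. Averaging over $s\in[0,S]$ shows that, whenever $|r|\le1$,
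$$
|\pi(r(z)\psi_j)|\le\pi(|\bar r^{\,\hat v_j}(z)|)+S(5N+\|G\|).\tag{9}
$$

Combining Lemma 4.4, (8) and (9), we obtain $\beta_T\le\Theta$ for all $T\ge1$, where
$$
\Theta=CN^5(1+\|G\|)\,\epsilon^{1/20}+N^2\sum_{j,k\in F}\pi\big(|\bar r_{jk}^{\,\hat v_j}(z)|+|\bar r_{jk}^{\,\hat v_k}(z)|\big).
$$
By Lemma 4.3, $\mathbb E_G\Theta\le CN^5\epsilon^{1/(200d)}$. So $\Theta\le\Theta_0:=LN^5\epsilon^{1/(200d)}$ with probability at least $1-C/L$. Let $T=(11\Theta_0)^{-1/2}$. On this event Lemma 4.2 gives $\tau\ge T/2$ if $T\ge1$, and $\tau\ge1/7\ge T/7$ otherwise. Multiplying by $R\ge(N\epsilon L)^{-1}$ completes the proof. ∎

## 5. Proofs of the upper bounds

### 5.1. A corrector estimate

Assume (4). For $u\in C_c^\infty(\mathbb R^d)$ let $f=g\cdot\nabla u-\Delta u$. Such functions $f$ are dense among the centred functions in $L^2(\pi)$, because $C_c^\infty$ is a core for the Langevin generator, whose kernel consists of the constants (Bakry, Gentil and Ledoux, 2014, Section 3.2). It therefore suffices to consider these $f$ in the definition of $\tau$. The integrated Bochner identity reads
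$$
\|f\|^2=\|\nabla^2u\|^2+\pi\big(\nabla u\cdot\nabla^2U\,\nabla u\big).\tag{10}
$$
In particular $\|\nabla^2u\|\le\|f\|$ and $\|\nabla u\|\le\|f\|$. For a unit vector $e$ and $\phi\in C_c^\infty$, integration by parts gives $\|\phi\,\partial_eU\|^2=\pi(\phi^2\partial_e^2U)+2\pi(\phi\,\partial_e\phi\,\partial_eU)$, whence
$$
\|\phi\,\partial_eU\|^2\le2\pi(\phi^2\partial_e^2U)+4\|\partial_e\phi\|^2.\tag{11}
$$

Both of our samplers have the form $q_x(v,\cdot)=b_x(v,\cdot)+\rho\nu$. Here $\rho\ge1$ is a refreshment rate, and the *bounce kernel* $b$ satisfies (1) with total rate $(v\cdot g)_+$. Since $\pi(|g|^2)=\pi(\Delta U)$,
$$
R\le\rho+\sqrt{d\kappa}.\tag{12}
$$
Let $\mathcal B$ and $\Gamma^b_x$ be the jump operator and quadratic form of $b$, so that $\mathcal E(\phi)=\frac12\pi(\Gamma^b(\phi))+\rho\|\phi-\nu(\phi)\|^2$.

**Proposition 5.1.** *Let $p(v)\in\mathbb R^d$ be bounded, with $\nu(p)=0$ and $\nu(vp^\top)=I$, and put $\chi=p(v)\cdot\nabla u(x)$. Suppose that $\alpha_1(x),\alpha_2(x)\ge0$ satisfy, for all $x$ and all bounded $\phi(v)$,*
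$$
|\nu(\phi\,\mathcal B\chi)|\le\alpha_1\|\phi\|_{L^2(\nu)}+\sqrt{\alpha_2\,\Gamma_x^b(\phi)},\qquad\Gamma^b_x(\chi)\le\alpha_2 .
$$
*Then for all $T>0$,*
$$
\frac1T\Big\|\int_0^Tf\Big\|^2\le CB,\qquad B=\rho\,(1+\|p\|_\infty^2)\|f\|^2+\rho^{-1}\|\alpha_1\|^2+\pi(\alpha_2).
$$

*Proof.* For $T\le1$ the left side is at most $\|f\|^2$, so let $T\ge1$. The function $\chi$ is regular, and $\mathcal L\chi=v\cdot\nabla^2u\,p+\mathcal B\chi-\rho\chi$. By (1), $\nu(\mathcal B\chi)=-\nu((v\cdot g)\chi)=-g\cdot\nabla u$. Hence $\nu(\mathcal L\chi)=-f$, and the bounded function $a=f+\mathcal L\chi$ has zero mean in $v$. For bounded $\phi(x,v)$,
$$
\mu(a\phi)=\mu\big(\mathcal L\chi\,(\phi-\nu(\phi))\big)\le\big(2\rho\|p\|_\infty\|f\|+\|\alpha_1\|\big)\|\phi-\nu(\phi)\|+\sqrt{2\pi(\alpha_2)\mathcal E(\phi)}\le C\sqrt{B\,\mathcal E(\phi)}.
$$
Take $\phi$ to be the function $\psi$ of Lemma 4.1. Then $\beta\le C\sqrt{B\beta/T}$, so (6) gives $\|\int_0^Ta\|^2\le CBT$. Also $\|\chi\|^2\le B$ and $\mathcal E(\chi)\le B$, so (5) gives $\|\int_0^T\mathcal L\chi\|^2\le CBT$. Finally $f=a-\mathcal L\chi$. ∎

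### 5.2. The binary sampler

We first need a bounce kernel that attains equality in (3). Let $\mathcal V$ be a finite set with sum zero and let $A\subset\mathcal V$. Label $A$ and its complement as $A_+$ and $A_-$ so that $\Delta:=m(A_+)\cdot g\ge0$. Put $M_\pm=\sum_{v\in A_\pm}(v\cdot g)_\pm$ and
$$
b(v,w)=(v\cdot g)_+(w\cdot g)_-\times
\begin{cases}1/M_+&v,w\in A_+,\\ 1/M_-&v,w\in A_-,\\ \Delta/(M_+M_-)&v\in A_+,\ w\in A_-,\\ 0&v\in A_-,\ w\in A_+,\end{cases}\tag{13}
$$
with $b(v,w)=0$ when the prefactor vanishes. We have $\sum_{v\in A_\pm}(v\cdot g)_\mp=M_\pm-\Delta$. Hence the total rates out of and into $v$ are $(v\cdot g)_+$ and $(v\cdot g)_-$, so (1) holds. The total rate between $A$ and its complement is $\Delta$. Within a class this is the rule of the Coordinate Sampler. Giving priority to jumps within a class is like the inside-first lifting of Faulkner et al. (2018).

Fix distinct numbers $\sigma_1,\dots,\sigma_{d-1}\in(\frac12,1]$; they serve only to make the velocities distinct. For $i<d$, let the block $\mathcal V_i$ consist of
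$$
v_{i0}=\sigma_i\Big(\frac{e_i}L-\frac{e_d}2\Big),\qquad v_{ij}=\sigma_i2^{-j}e_d\quad(1\le j\le J),\qquad v_{i,J+1}=-\sum_{j=0}^Jv_{ij}.
$$
Let $\theta_i(g)$ be the point of $[0,1-2^{-J-1}]$ nearest to $\frac12-g_i/(Lg_d)$, with $\theta_i(g)=0$ if $g_d=0$. Define
$$
A_i(g)=\{v_{i0}\}\cup\{v_{ij}:1\le j\le J,\ \text{the $j$th binary digit of $\theta_i(g)$ is }1\}.
$$
The digits make $m(A_i(g))$ almost orthogonal to $g$ when $\theta_i(g)$ is not truncated. The *binary sampler* has velocity set $\bigcup_i\mathcal V_i$. It bounces within each block by (13) with $A=A_i(g)$, and refreshes at rate $\rho=1+2^{-J}/\epsilon$. This is a gradient rule with $N=(d-1)(J+2)\le CL$ velocities.

*Proof of Theorem 3.2.* Let $n=G/|G|$ and $\kappa=1+|G|^2/\epsilon^2$, so that $Q=I+(\kappa-1)nn^\top$. We work on the event
$$
|G|\le L,\qquad|n_d|\ge4/L,\qquad\operatorname{dist}\big(\theta_i(n),2^{-j}\mathbb Z\big)\ge2^{-j}L^{-3}\quad(i<d,\ 1\le j\le J).\tag{14}
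$$
The first two conditions fail with probability at most $C/L$. The second implies $\theta_i(n)=\frac12-n_i/(Ln_d)\in[\frac14,\frac34]$. This expression has density at most $L$, because $n_i/n_d$ is a Cauchy variable. The third condition excludes a subset of $[0,1]$ of measure at most $2JL^{-3}$. So (14) has probability at least $1-C/L$.

For $i<d$ put $A_i=A_i(n)$ and $t_i=e_i-(n_i/n_d)e_d$. Then $t_i\perp n$, $|t_i|\le L$, and
$$
m(A_i)=\sigma_i\big(t_i/L+\delta_ie_d\big)\quad\text{with }|\delta_i|\le2^{-J}.\tag{15}
$$
Let $F_i(g)$ be the total bounce rate, in both directions, between $A_i$ and its complement. To bound it, let $D_i$ be the symmetric difference of $A_i(g)$ and $A_i$. If $g_d\neq0$ and the digits of $\theta_i(g)$ and $\theta_i(n)$ first differ in place $j\le J$, then $|\theta_i(g)-\theta_i(n)|\ge2^{-j}L^{-3}$ by (14). Therefore
$$
\sum_{v\in D_i}|v\cdot g|\le2^{1-j}|g_d|\le2L^3|g_d|\,|\theta_i(g)-\theta_i(n)|\le2L^2|t_i\cdot g|.
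$$
In the remaining cases the left side is zero. A bounce across $A_i$ either crosses $A_i(g)$, or starts or ends in $D_i$. Hence
$$
F_i\le|m(A_i(g))\cdot g|+\sum_{v\in D_i}|v\cdot g|\le|m(A_i)\cdot g|+2\sum_{v\in D_i}|v\cdot g|\le5L^2|t_i\cdot g|+2^{-J}|g|.\tag{16}
$$
Also put $A_d=\{v_{11}\}$, for which $F_d\le|g|$.

The vectors $m(A_1),\dots,m(A_d)$ form a basis. Define $\phi_i(x)$ by $\sum_i\phi_i\,m(A_i)=N\nabla u$, and let
$$
\chi=\sum_{i=1}^d\phi_i(x)\big(1_{A_i}(v)-\nu(A_i)\big).
$$
Taking the $i$th coordinate gives $\phi_i=NL\,\partial_iu/\sigma_i$ for $i<d$. Taking the inner product with $n$ and using (14) and (15) gives $|\phi_d|\le L^C(|\partial_nu|+2^{-J}|\nabla u|)$. Since $\nu(v\chi)=\nabla u$, the function $\chi$ has the form required in Proposition 5.1, with $\|p\|_\infty\le L^C$.

Let $g^\perp$ be the projection of $g$ onto $n^\perp$. By (16),
$$
\sum_{v,w}b(v,w)\,|\chi(x,w)-\chi(x,v)|\le\sum_iF_i|\phi_i|\le L^C\Psi,\qquad
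\Psi=|g^\perp||\nabla u|+|g||\partial_nu|+2^{-J}|g||\nabla u|.
$$
So we may take $\alpha_1=L^C\Psi$ and $\alpha_2=L^C\Psi|\nabla u|$. By (10), $\kappa\|\partial_nu\|^2\le\|f\|^2$. By (11), the first two terms of $\Psi$ then have norm at most $C\|f\|$, and the third at most $C2^{-J}\sqrt\kappa\,\|f\|$. Since $\sqrt\kappa\le2L/\epsilon$, we get $\|\Psi\|\le CL\rho\|f\|$. Proposition 5.1 gives $\tau\le L^C\rho$, and (12) gives $R\le CL/\epsilon$. ∎

### 5.3. The Minkowski sampler

We use Minkowski's existence theorem (Schneider, 2014, Section 8.2). It states that a finite measure $\Sigma$ on the unit sphere with $\int n\,\Sigma(\mathrm dn)=0$, not carried by a great subsphere, is the surface area measure of a convex body $K$ with non-empty interior. That is, $\Sigma$ is the image of surface measure $\mathcal H$ on $\partial K$ under the outer normal $y\mapsto n(y)$. At the $\mathcal H$-null set of points where the normal is not unique, we make a measurable choice.

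Let $\nu$ be a velocity law with no atom at zero. Let $\Sigma$ be the image of $|v|\nu(\mathrm dv)$ under $v\mapsto v/|v|$, and disintegrate $|v|\nu(\mathrm dv)=\int\Sigma(\mathrm dn)\,k(n,\mathrm dv)$. Minkowski's theorem applies because $\nu$ is centred and not carried by a hyperplane. Define a random pair $(V,Y)$ with law
$$
\mathsf P(\mathrm dv,\mathrm dy)=|v|^{-1}k(n(y),\mathrm dv)\,\mathcal H(\mathrm dy).
$$
Then $V\sim\nu$, and $V$ is an outer normal vector of $K$ at $Y$. Translate $K$ so that $\mathbb EY=0$, and put
$$
\bar y(v)=\mathbb E[Y\mid V=v],\qquad\eta^2=\mathbb E\,|Y-\bar y(V)|^2 .
$$

The *Minkowski sampler* refreshes at rate $1$ and bounces at rate $(v\cdot g)_+$ as follows.

1. Draw $y$ from the law of $Y$ given $V=v$.
2. Move from $y$ in the direction $-g$ to the last point $y'$ of $K$.
3. Draw the new velocity $w$ from $k(n(y'),\cdot)$.

Step 2 is the reflection law of Minkowski billiards (Gutkin and Tabachnikov, 2002). When $\nu$ is uniform on the sphere, $K$ is a ball and we recover the BPS.

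**Proposition 5.2.** *This rule satisfies (1). Under (4) it has $\mathcal C\le C_K(\sqrt\kappa+\eta^2\kappa)$, where $C_K$ depends only on $d$, an upper bound on the diameter $D$ of $K$, and a lower bound on its volume $|K|$.*

*Proof.* Fix $g\ne0$. Let $\mathsf J$ be the measure on quadruples $(v,y,y',w)$ obtained by starting from $(v\cdot g)_+\nu(\mathrm dv)$ and performing a bounce. Its $(v,y)$-marginal is
$$
(v\cdot g)_+\mathsf P(\mathrm dv,\mathrm dy)=(n(y)\cdot g)_+\,\mathcal H(\mathrm dy)\,k(n(y),\mathrm dv).
$$
Orthogonal projection onto $g^\perp$ maps each of the two measures $(n\cdot g)_\pm\mathcal H$ to $|g|$ times Lebesgue measure on the projection of $K$. The points $y$ and $y'$ are the two ends of a chord parallel to $g$, so $y\mapsto y'$ carries the first measure to the second. The $(w,y')$-marginal of $\mathsf J$ is therefore $(w\cdot g)_-\mathsf P$, which proves (1).

The divergence theorem gives $\mathbb E[VY^\top]=\int_{\partial K}ny^\top\mathrm d\mathcal H=|K|\,I$. So $p=\bar y/|K|$ is admissible in Proposition 5.1, with $\|p\|_\infty\le D/|K|$. Write $\zeta=\nabla u/|K|$, $e=\bar y(v)-y$ and $e'=\bar y(w)-y'$. Then
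$$
\chi(x,w)-\chi(x,v)=(y'-y)\cdot\zeta+e'\cdot\zeta-e\cdot\zeta .
$$
The two marginals of $\mathsf J$ and the definition of $\bar y$ give $\int\phi(v)e\,\mathrm d\mathsf J=\int\phi(w)e'\,\mathrm d\mathsf J=0$ for all bounded $\phi$. Hence
$$
\nu(\phi\,\mathcal B\chi)=\int\phi(v)\,(y'-y)\cdot\zeta\,\mathrm d\mathsf J+\int\big(\phi(v)-\phi(w)\big)\,e'\cdot\zeta\,\mathrm d\mathsf J .
$$
As $y'-y$ is parallel to $g$, we have $|(y'-y)\cdot\zeta|\le D|g\cdot\zeta|/|g|$. Both marginals are bounded by $|g|\mathsf P$, so $|e|^2$ and $|e'|^2$ have $\mathsf J$-integral at most $\eta^2|g|$. Proposition 5.1 thus applies with
$$
\alpha_1=D|g\cdot\zeta|,\qquad\alpha_2=3D^2|g\cdot\zeta||\zeta|+6\eta^2|g||\zeta|^2 .
$$
By (10), $\|g\cdot\nabla u\|=\|f+\Delta u\|\le C\|f\|$. By (10) and (11), $\pi(|g||\nabla u|^2)\le C\sqrt\kappa\,\|f\|^2$. Therefore $\tau\le C_K(1+\eta^2\sqrt\kappa)$, and (12) completes the proof. ∎

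*Proof of Theorem 3.4.* (i) The point $Y$ maximises $y\cdot V$ over $K$. The support function of $K$ is differentiable in almost every direction, and in those directions the maximiser is unique. So $Y$ is almost surely a function of $V$, and $\eta=0$.

(ii) Let $n_1,\dots,n_M$ be a maximal $\delta$-separated subset of the unit sphere, with $\delta\le1/2$, so that $M\le C\delta^{1-d}$. The polytope $K_0=\{y:y\cdot n_j\le1\text{ for all }j\}$ lies between the balls of radii $1$ and $2$. Its $j$th facet is the radial projection of the Voronoi cell of $n_j$. It thus has diameter at most $C\delta$ and area $s_j\in(0,C\delta^{d-1}]$.

Take $v_j=s_jn_j/\max_ks_k$. These vectors sum to zero by the divergence theorem. The measure $\Sigma$ is the surface area measure of $K_0$ divided by $M\max_ks_k$, a number between $c$ and $C$. Up to translation we may therefore take $K$ to be a dilate of $K_0$ by a factor between $c$ and $C$. Then $C_K\le C$ and $\eta\le C\delta$. Choose $\delta=CN^{-1/(d-1)}$ so that $M\le N$, and apply Proposition 5.2. ∎

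## 6. Discussion

On a typical ridge, the order $\epsilon^{-2}$ of the Zig-Zag sampler is forced, up to logarithms, by its velocity set. The same holds for the Coordinate Sampler and for any other fixed finite set. The order $\epsilon^{-1}$ of the BPS, on the other hand, is available for every bounded, centred velocity law with a density.

Between these extremes the number of velocities needed by a gradient rule depends on the codimension. With one narrow direction, a typical gradient reveals the whole ridge, and the velocity only has to remember the direction of travel along it. With two or more, a single gradient no longer determines the ridge. Codimension one is also exceptional for random walk Metropolis (Beskos et al., 2018), for a different reason.

The threshold is sharp only in the plane. We have not determined the constant in front of $\log(1/\epsilon)$ for $l=1$ and $d\ge3$, nor the power of $1/\epsilon$ for $l\ge2$, where the two exponents in Table 1 are far apart. Our lower bounds assume uniform weights on the velocities, although the speeds are arbitrary. All results concern stationary time averages in fixed dimension. As in Bierkens, Kamatani and Roberts (2025), cost is measured in events, so the work of simulating event times and of computing the body $K$ is not included.
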